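\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\Q{\mathbb{Q}}
\def\cE{\mathcal{E}}
\def\cC{\mathcal{C}}
\def\cF{\mathcal{F}}
\def\cP{\mathcal{P}}
\def\cA{\mathcal{A}}
\allowdisplaybreaks

\title{Propagation of chaos in path spaces\\ for singular forces and vanishing mass}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how the mean-field error of $N$ Langevin particles in $\R^d$ depends on their mass $m$. The pair force is odd, of order at most $|x|^{-\alpha}$ at the origin with $\alpha<d-\frac12$, and of order at most $|x|^{-1}$ at infinity. It may be regularized at any polynomially small scale, and it needs neither a sign nor a potential. The initial data are independent, with thermal velocities and a bounded, compactly supported spatial density. As long as the mean field stays bounded, we prove propagation of chaos in total variation on path space, at an algebraic rate, for masses above an explicit threshold. Below the Coulomb singularity ($\alpha<d-1$, $d\ge3$) the threshold is zero and the estimate is uniform in the mass. For the three-dimensional Coulomb force it holds when $m\ge N^{-2+\varepsilon}$. For unit charges the error then lies between two powers of $(mN^2)^{-1}$, so no algebraic rate is uniform in the mass. The Coulomb cutoff can be removed in the same range for identical repulsive charges, and for arbitrary signs when $m\ge N^{-1+\varepsilon}$. Letting $m\to0$ in the latter range, we derive the three-dimensional Keller--Segel and Poisson--Nernst--Planck equations from point particles with exact Coulomb forces.
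\end{abstract}

\section{Introduction}\label{sec:intro}

Interacting particles in a heat bath are used to describe ions in solution, colloids and chemotactic cells. Two approximations make such systems tractable. The mean-field limit replaces many particles by one nonlinear equation, and the small-mass limit removes the velocities. The drift-diffusion models used in practice, such as the Keller--Segel and Poisson--Nernst--Planck equations, rely on both at once. To justify them, one has to know how the mean-field error depends on the mass.

With friction and temperature normalized to one, we consider the second order system
\begin{equation}\label{eq:particle}
dX_i=V_i\,dt,\qquad m\,dV_i=\sum_{j\ne i}f_{ij}\,dt-V_i\,dt+\sqrt2\,dW_i,\qquad f_{ij}=\frac{e_ie_j}{N}K_N(X_i-X_j),
\end{equation}
for $1\le i\le N$ and $0<m\le1$. The $W_i$ are independent Brownian motions in $\R^d$, the charges $e_i\in[-1,1]$ are constant in time, and $K_N$ is a singular kernel $K$ or a regularization of it. The initial states $z_i=(e_i,X_i(0),V_i(0))$ are i.i.d. The corresponding McKean SDE is
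\begin{equation}\label{eq:mckean}
d\bar X=\bar V\,dt,\qquad m\,d\bar V=\bar e\,E_t(\bar X)\,dt-\bar V\,dt+\sqrt2\,dW,\qquad E_t(x)=\E\big[\bar e\,K(x-\bar X(t))\big].
\end{equation}
For $m=0$ both equations are read as first order equations for the positions. We write $F^{N:k}_{[0,T]}$ for the law of the charges and trajectories of the first $k$ particles, and $\bar F_{[0,T]}$ for the law of the solution of \eqref{eq:mckean}. We measure propagation of chaos by the total variation distance $TV(F^{N:k}_{[0,T]},\bar F^{\otimes k}_{[0,T]})$.

Li, Wang and Wang \cite{LWW} view \eqref{eq:particle} and \eqref{eq:mckean} as one dynamical system with two different driving processes. For bounded or Lipschitz kernels, the data processing inequality then gives an entropy bound in which $m$ does not appear. They single out this mass independence as the property that lets a mean-field estimate pass to the overdamped limit. Our question is whether it survives for singular forces.

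One class of methods works directly on path space through Girsanov's transform. It gives the sharp rate $k/N$ for bounded forces \cite{Lacker}. It also covers singular kernels \cite{JTT,HRZ,HZZ}, under integrability conditions that exclude the three-dimensional Coulomb force.

Another class compares time marginals at fixed mass. Duality arguments cover locally square integrable forces \cite{BDJ} and the planar Coulomb force \cite{DJ}. The repulsive Coulomb force in $\R^3$ was treated by Feng and Wang \cite{FW}, and the rate $kN^{-1+\varepsilon}$ is now known for it; see \cite{JW} and the references there. He and Lin \cite{HL} obtained the attractive case without noise or friction, for short times. At $m=0$, modulated energies handle repulsive Coulomb and Riesz forces \cite{Serfaty} and logarithmic attraction \cite{BJW}; see \cite{LL} for trajectories of repulsive Coulomb particles. Nguyen and Serfaty \cite{NS} treat noiseless sub-Coulomb forces of either sign from well-prepared data, and show that attractive Coulomb particles can collide in finite time. Joint mean-field and small-mass limits are known for regular kernels \cite{WLW} and for deterministic, nearly monokinetic systems \cite{CC}. The overdamped limit of the mean-field equation itself is studied in \cite{CT}.

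In this work we allow odd forces of any sign, not necessarily gradients, with a singularity $|x|^{-\alpha}$, $\alpha<d-\frac12$, regularized at any polynomial scale. The initial velocities are thermal, the initial density is bounded with compact support, and the field $E$ is bounded on $[0,T]$ (Assumptions \ref{ass:K} and \ref{ass:E}). We prove the following.
\begin{itemize}
\item If $d\ge 3$ and $\alpha<d-1$, then $TV(F^{N:k}_{[0,T]},\bar F^{\otimes k}_{[0,T]})\le CkN^{-c}$ uniformly in the mass. If $\alpha\ge d-1$, the same bound holds for $m\ge N^\varepsilon m_*$, with $m_*$ an explicit negative power of $N$ (Theorem \ref{thm:main}).
\item For the Coulomb force in $\R^3$, $m_*=N^{-2}$. For unit charges, a regularization at scale at most $1/N$, $m\ge N^{-2+\varepsilon}$, $\delta>0$ and large $N$,
\[
N^{-\delta}(mN^2)^{-1/6}\le TV(F^{N:1}_{[0,T]},\bar F_{[0,T]})\le N^{\delta}(mN^2)^{-1/30}
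\]
(Theorems \ref{thm:main} and \ref{thm:lower}). Thus in $\R^3$, mass independence at an algebraic rate ends exactly at the Coulomb singularity.
\item This Coulomb force needs no regularization if $m\ge N^{-1+\varepsilon}$, or if $m\ge N^{-2+\varepsilon}$ and the particles are identical and repulsive (Theorem \ref{thm:exact}). For $N^{-1+\varepsilon}\le m\to0$, the exact system converges to the Keller--Segel or Poisson--Nernst--Planck equation as long as the field of the latter is bounded (Corollary \ref{cor:KS}).
\end{itemize}
We know of no earlier derivation of these two equations in $\R^3$ from point particles with an uncut attractive force.

The proof keeps the driving processes of \cite{LWW}, but feeds them into small clusters of particles. Dynamical clusters go back to Sinai \cite{Sinai}, and Girsanov transforms acting on a few particles at a time were used in \cite{JTT}. The main new estimate bounds the volume swept by a cluster when nothing but Newton's third law is known about its short-range forces. It uses a version of Graf's vector field from $N$-body scattering theory \cite{Graf}.

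Section \ref{sec:idea} explains the idea. Section \ref{sec:main} contains the main theorem and the auxiliary lemmas. Section \ref{sec:app} treats exact Coulomb forces. Section \ref{sec:dis} proves the lower bound and lists what remains open. The volume estimate is proved in Appendix \ref{app:volume}.

\section{The main idea: driving processes for clusters}\label{sec:idea}

Girsanov's theorem can absorb a force into the noise when its $L^2(0,T)$ norm is bounded. Two particles that come very close, or bind to each other, violate this condition. We keep such interactions in the dynamics and move only the others into the driving process.

Let $\hat K\ge|K_N|$ be the majorant in Assumption \ref{ass:K} below, and fix $R,\gamma\in(0,1]$. Two paths are \emph{linked} at time $t$ if
\begin{equation}\label{eq:link}
\min_{s\le t}|X_i(s)-X_j(s)|\le R\qquad\text{or}\qquad\frac1{N^2}\int_0^t\hat K(X_i-X_j)^2\,ds\ge\gamma .
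\end{equation}
The \emph{clusters} at time $t$ are the connected components of the graph of links. We write $i\sim_tj$ if $i$ and $j$ are in the same cluster. Clusters merge but never split, and before time $0$ they are singletons by convention.

For a set $S$ of labels, initial states $z_i$ and continuous paths $\theta_i$, the \emph{cluster dynamics} is
\begin{equation}\label{eq:cluster}
dX_i=V_i\,dt,\qquad m\,dV_i=\sum_{j\sim_ti}f_{ij}\,dt-V_i\,dt+\sqrt2\,d\theta_i,\qquad i\in S.
\end{equation}
For Lipschitz $K_N$ it is solved pathwise from one merger to the next. Denote the solution by $X^S$. It is a non-anticipative function of the input $(z,\theta)_S$ and commutes with translations. It also has the following \emph{restriction property}: if $S'\subset S$ is a union of clusters at all times before $t$, then $X^S_i=X^{S'}_i$ on $[0,t]$ for $i\in S'$. We let $\cC_S$ be the set of inputs for which $S$ is a single cluster at time $T$.

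The system \eqref{eq:particle} is the cluster dynamics driven by $\theta_i=W_i+2^{-1/2}\int\sum_{j\not\sim i}f_{ij}\,dt$. An event concerning a few clusters therefore depends on only a few driving processes. To such events we apply the following $L^p$ form of the data processing argument. Neither the mass nor the internal forces appear in it.

\begin{lemma}\label{lem:dp}
Let $\theta_i=W_i+\int_0^\cdot u_i\,dt$ for $i\in S$, with $u_i$ progressively measurable and $\sum_{i\in S}\int_0^T|u_i|^2dt\le B$. Let $\Q$ be the law of $(z,W)_S$. For $p>1$ and measurable $G\ge0$,
\[
\E\,G(z,\theta)\le e^{\frac{B}{2(p-1)}}\|G\|_{L^p(\Q)},\qquad \int G\,d\Q\le e^{\frac{B}{2(p-1)}}\|G(z,\theta)\|_{L^p(\P)} .
\]
\end{lemma}

\begin{proof}
Put $\cE=\exp(-\sum_i\int u_i\cdot dW_i-\frac12\sum_i\int|u_i|^2dt)$. Under $\cE\P$ the input $(z,\theta)_S$ has law $\Q$. The norms of $\cE$ in $L^{p'}(\P)$ and of $1/\cE$ in $L^{p'}(\cE\P)$ are at most $e^{(p'-1)B/2}$. Apply H\"older's inequality.
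\end{proof}

The mass enters only through the frequency of links. A free particle moves ballistically over distances below $\sqrt m$ and diffusively above. The $R$-neighborhood of its path thus has volume at most of order $R^{d-1}/(R+\sqrt m)$. Clusters should stay small when $N$ times this volume is small. The forces between different clusters should be close to the mean field when $N^{-1}\int_{R<|x|<1}\hat K^2$ is small. For the Coulomb force in $\R^3$ these conditions read $NR^2\ll\sqrt m$ and $NR\gg1$, and they are compatible when $m\gg N^{-2}$.

The difficulty is that a particle in a cluster is far from free. Attractive or non-conservative forces can give it an enormous speed. Lemma \ref{lem:volume} shows that it still obeys the same volume bound, up to logarithms.

\section{The application to second order systems with singular forces}\label{sec:main}

Fix $d\ge2$, $\frac d2<\alpha<d-\frac12$ and constants $M,A\ge1$. Milder singularities are included by increasing $\alpha$. Put $\hat K(x)=M\max(|x|^{-\alpha},|x|^{-1})$, and let $B_L$ be the closed ball of radius $L$ about the origin.

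\begin{assumption}\label{ass:K}\leavevmode
\begin{itemize}
\item[(a)] $K$ is odd, of class $C^1$ away from the origin, and $|K(x)|+|x||\nabla K(x)|\le\hat K(x)$.
\item[(b)] $K_N$ is odd and Lipschitz, $|K_N|\le\min(\hat K,MN^A)$, and $K_N(x)=K(x)$ for $|x|\ge N^{-1/d}$.
\item[(c)] The $z_i$ are i.i.d.\ and independent of the Brownian motions. The law of $(e_i,X_i(0))$ is fixed and at most $M\nu(de)\mathbf 1_{B_M}(x)dx$, for a probability measure $\nu$ on $[-1,1]$. The velocity $V_i(0)$ is independent of $(e_i,X_i(0))$ and has the Maxwellian law $\mathcal M=\mathcal N(0,m^{-1}I)$.
\end{itemize}
\end{assumption}

\begin{assumption}\label{ass:E}
Equation \eqref{eq:mckean}, with this initial law, has a weak solution on $[0,T]$ with $\sup_{t,x}|E_t(x)|\le M'$.
\end{assumption}

The exponent $A$ and the Lipschitz constant of $K_N$ are arbitrary. Constants $C,c$ may depend on $d,\alpha,M,M',A,T$ and on auxiliary exponents, but never on $N$ or $m$. We assume that $N$ is large. We write $U\prec a$ if $\|U\|_{L^q(\P)}\le C_{q,\delta}N^\delta a$ for all $q<\infty$ and $\delta>0$. The filtration $(\cF_t)$ is generated by the initial states and the Brownian motions.

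\subsection{The McKean SDE and its overdamped limit}

We first check that Assumption \ref{ass:E} can be met uniformly in the mass. Fix $p_0\in(1,d/\alpha)$, with conjugate exponent $q_0>2$.

\begin{lemma}\label{lem:wp}
Under Assumption \ref{ass:K}, solutions of \eqref{eq:mckean} with bounded field are unique in law. Moreover:
\begin{itemize}
\item[(i)] There are $T>0$ and $M'$ such that Assumption \ref{ass:E} holds for all $0\le m\le1$.
\item[(ii)] If Assumption \ref{ass:E} holds on $[0,T]$ for $m=0$, then it holds on $[0,T]$, with $M'+1$, for all small $m$. As $m\to0$, the law of $(\bar e,\bar X)$ on path space converges weakly to the law for $m=0$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Y^m$ be the free motion, that is, the solution with $E=0$. Its displacement is independent of its starting point, so $Y^m(t)$ has density at most $M$. For a given bounded measurable field $E$, the linear equation is well posed in law. Its solution has density $D^{m,E}_t$ with respect to the free motion, where $dD=2^{-1/2}D\,\bar eE_t(Y^m)\cdot dW$. In particular, for $p>1$ and $g\ge0$,
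\begin{equation}\label{eq:Lp}
\E\,g(\bar X(t))\le C_p\|g\|_{L^p(\R^d)} .
\end{equation}
Let $(\mathcal T_mE)_t(x)=\E[D_t^{m,E}\bar eK(x-Y^m(t))]$. Since $\|K(x-Y^m(t))\|_{p_0}\le C$, we have $\|(\mathcal T_mE)_t\|_\infty\le C\exp(Ct\|E\|_\infty^2)$. For fields bounded by $L$, the Burkholder--Davis--Gundy (BDG) and Gr\"onwall inequalities give
\begin{equation}\label{eq:picard}
\|(\mathcal T_mE-\mathcal T_mE')_t\|_\infty^2\le C\|D_t^{m,E}-D_t^{m,E'}\|_{q_0}^2\le C_L\int_0^t\|E_s-E'_s\|_\infty^2ds .
\end{equation}
Uniqueness and (i) follow by Picard iteration.

For (ii), let $E^0$ be the field for $m=0$. The difference $Y^m(t)-Y^0(t)=m\dot Y^m(0)-m\dot Y^m(t)$ tends to zero uniformly on $[0,T]$ in probability. Both displacements are independent of the starting point, which has a bounded density. By continuity of translations in $L^q_{loc}$, $E^0_t(Y^m(t))\to E_t^0(Y^0(t))$ in every $L^q(\P)$, $q<\infty$. Hence $\sup_t\|D^{m,E^0}_t-D^{0,E^0}_t\|_{q_0}\to0$. Also $K(x-Y^m(t))\to K(x-Y^0(t))$ in $L^{p_0}(\P)$ uniformly in $(t,x)$, because $K$ is the sum of an $L^{p_0}$ function and a bounded Lipschitz function. Therefore $\|\mathcal T_mE^0-E^0\|_\infty\to0$.

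Compose $\mathcal T_m$ with the pointwise projection onto $B_{M'+1}$. By \eqref{eq:picard}, this map has a fixed point $E^m$ on $[0,T]$, and $\|E^m-E^0\|_\infty\to0$. For small $m$ the projection is thus inactive. The convergence of $Y^m$ and of $D^{m,E^m}_T$ gives the weak convergence.
\end{proof}

\subsection{The path space estimate and its corollary}

Define the critical mass
\[
m_*=0\quad\text{if }\alpha<d-1,\qquad\qquad m_*=N^{-\frac{2(2d-1-2\alpha)}{2\alpha-d}}\quad\text{if }d-1\le\alpha<d-\tfrac12 .
\]

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:K} and \ref{ass:E} hold. Let $\varepsilon>0$ and $0<m\le1$, with $m\ge N^\varepsilon m_*$. There are $c=c(d,\alpha,\varepsilon)>0$ and $C$, independent of $N$ and $m$, such that
\begin{equation}\label{eq:main}
TV\big(F^{N:k}_{[0,T]},\bar F^{\otimes k}_{[0,T]}\big)\le CkN^{-c},\qquad1\le k\le N .
\end{equation}
If $d=3$ and $\alpha=2$, the right side can be replaced by $C_\delta kN^\delta(mN^2)^{-1/30}$ for any $\delta>0$.
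\end{theorem}

\begin{proof}
We use parameters $R\le1$ and $\gamma$ such that, for a fixed $\varepsilon_0>0$,
\begin{equation}\label{eq:adm}
N^{-1/2}\le\gamma\le N^{-\varepsilon_0},\qquad\frac{NR^{d-1}}{R+\sqrt m}\le\gamma,\qquad R^{d-2\alpha}\le N\gamma^2,\qquad R^{1-\alpha}\le N .
\end{equation}
If $\alpha<d-1$, take $R=N^{-1/(\alpha-1)}$ and $\gamma=\max(N^{-1/2},R^{(d-1-\alpha)/2})$. Otherwise put $\beta=2\alpha-d\ge\alpha-1$, and take $\gamma=(m_*/m)^{\beta/(2\beta+4d-4)}$ and $R=(N\gamma^2)^{-1/\beta}$. Set $r=\gamma^{1/d}$. We prove that the left side of \eqref{eq:main} is $\prec kr^{d-\alpha}$ whenever \eqref{eq:adm} holds. This gives both assertions.

Let $n_0=\lceil12/\varepsilon_0\rceil$ and
\[
b_i(t)=\sum_{j\not\sim_ti}f_{ij}(t)-e_iE_t(X_i(t)).
\]
Let $\tau$ be the first time at which a cluster has more than $n_0$ members or $\max_i\int_0^t|b_i|^2ds=1$, capped at $T$. Put
\[
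h_i(t)=\int_0^{t\wedge\tau}|b_i|^2ds,\qquad\theta_i(t)=W_i(t)+\frac1{\sqrt2}\int_0^{t\wedge\tau}\sum_{j\not\sim_si}f_{ij}\,ds .
\]
The drift of each $\theta_i$ is bounded in $L^2(0,T)$. So Lemma \ref{lem:dp} applies to any bounded number of labels, for every $p>1$. Under $\Q$, disjoint sets of labels have independent inputs.

Let $\cP$ be the partition into clusters just before $\tau$. By the restriction property, every $S\in\cP$ has $|S|\le n_0$, has its input in $\cC_S$, and follows $X^S$ on $[0,\tau]$.

We shall use Lemma \ref{lem:cluster} of Section \ref{sec:aux}. Apply it with singleton groups, bound the initial law by Assumption \ref{ass:K}(c), and integrate over a common translation of $S$. For $|S|=n$, $j\in S$ and $g\ge0$ this gives
\begin{equation}\label{eq:Z}
\Q(\cC_S)\le Z_n,\qquad\int_{\cC_S}g(X^S_j(t))\,d\Q\le Z_n\|g\|_{L^1},\qquad Z_n:=C_n(\log N)^{C_n}(\gamma/N)^{n-1}.
\end{equation}
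Given $\delta>0$, we always take $p$ so close to $1$ that all powers of $N$ lost in Lemma \ref{lem:dp} are at most $N^\delta$. For example, $N^{n-1}Z_n^{1/p}\le CN^\delta\gamma^{n-1}$ for $n\le2n_0$.

\medskip\noindent\textbf{Step 1: clusters are small and rare.}
Suppose a cluster has more than $n_0$ members at time $\tau$. Join elements of $\cP$ along the new links, one at a time, until the size exceeds $n_0$. The resulting set $S$ has $n_0<|S|\le2n_0$ and its input lies in $\cC_S$. The probability of this is at most
\begin{equation}\label{eq:big}
C\sum_{n_0<n\le2n_0}N^nZ_n^{1/p}\le CN^2\gamma^{n_0}\le CN^{-10}.
\end{equation}
In the same way, the $l$-th factorial moment of the number of non-singleton elements of $\cP$ is at most $C_l(\sum_{n=2}^{n_0}N^nZ_n^{1/p})^l\le C_l(N^{1+\delta}\gamma)^l$. Let $\omega$ be the fraction of particles that are not singletons of $\cP$. Since $N\gamma\ge1$, we obtain $\omega\prec\gamma$.

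\medskip\noindent\textbf{Step 2: the short-range force between clusters.}
Put $\tilde K=\hat K\mathbf 1_{\{R<|x|\le2r\}}$ and $\psi_i(t)=\mathbf 1_{t<\tau}N^{-1}\sum_{j\not\sim_ti}\tilde K(X_i-X_j)$. Write $|\cdot|_T$ and $\langle\cdot,\cdot\rangle_T$ for the norm and scalar product of $L^2(0,T)$. We claim that
\begin{equation}\label{eq:short}
|\psi_i|_T\prec r^{d-\alpha}.
\end{equation}
By \eqref{eq:link}, each $j$ contributes a function of norm at most $\sqrt\gamma\le r^{d-\alpha}$. So we may discard the labels $j$ in the element of $\cP$ that contains $i$. For disjoint sets $S_0\ni i$ and $S$, of size at most $n_0$, define a function of their inputs by
\[
\phi_S(t)=\frac{\mathbf 1_{\cC_S}}N\sum_{j\in S}\tilde K\big(X_i^{S_0}(t)-X_j^S(t)\big)\,\mathbf 1\{X_i^{S_0},X_j^S\text{ are not linked at time }t\}.
\]
Then $|\phi_S|_T\le n_0\sqrt\gamma$. By Lemma \ref{lem:dp}, the $2l$-th moment of the norm of the remaining part of $\psi_i$ is at most
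\begin{equation}\label{eq:expand}
C_l\sum_{S_0}\sum_{S_1,\dots,S_{2l}}\Big\|\mathbf 1_{\cC_{S_0}}\prod_{s=1}^l\langle\phi_{S_{2s-1}},\phi_{S_{2s}}\rangle_T\Big\|_{L^p(\Q)} .
\end{equation}
Here $S_1,\dots,S_{2l}$ avoid $S_0$, and any two of them are equal or disjoint. Conditionally on the input of $S_0$, \eqref{eq:Z} gives
\[
\sup_t\|\phi_S(t)\|_p\le a_S:=\frac{CZ_{|S|}^{1/p}}N\|\tilde K\|_{L^p},\qquad\big\||\phi_S|_T^2\big\|_p\le a'_S:=\frac{CZ_{|S|}^{1/p}}{N^2}\|\tilde K\|_{L^{2p}}^2 .
\]
By \eqref{eq:adm}, $\sum_Sa_S\le CN^\delta r^{d-\alpha}$ and $\sum_Sa'_S\le CN^{\delta-1}R^{d-2\alpha}\le CN^\delta\gamma$.

In a term of \eqref{eq:expand}, integrate first over the sets that occur exactly once. By Minkowski's inequality in time, each gives a factor $Ca_S$. Bound what remains by the Cauchy--Schwarz inequality in time. A set occurring $n\ge2$ times then gives a factor $Ca'_S\gamma^{(n-2)/2}$. Finally $S_0$ gives $Z_{|S_0|}^{1/p}$, whose sum over $S_0\ni i$ is at most $CN^\delta$. Summing over the sets and the finitely many patterns of coincidences, we bound \eqref{eq:expand} by $C_lN^{(2l+1)\delta}r^{2l(d-\alpha)}$. This proves \eqref{eq:short}.

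\medskip\noindent\textbf{Step 3: the long-range force.}
Let $Y_j=X_j^{\{j\}}$ be the free motion driven by $\theta_j$. Define
\begin{equation}\label{eq:weights}
\begin{gathered}
u_j=\frac1{\sqrt2}\Big(\mathbf 1_{t<\tau}\sum_{l\not\sim_tj}f_{jl}-e_jE_t(Y_j)\Big),\\
\cE_j(t)=\exp\Big(-\int_0^tu_j\cdot dW_j-\frac12\int_0^t|u_j|^2ds\Big).
\end{gathered}
\end{equation}
The $u_j$ are bounded in $L^2(0,T)$, so $\max_j\cE_j(t)\prec1$. By Girsanov's theorem, under the measure $\prod_{j\in S}\cE_j(T)\,\P$ the processes $(e_j,Y_j,\dot Y_j)_{j\in S}$ are independent with law $\bar F_{[0,T]}$.

Let $K^r$ be $K$ multiplied by a smooth cutoff at scale $r$, equal to $0$ on $B_r$ and to $1$ outside $B_{2r}$. Then $|K^r|+r|\nabla K^r|\le Cr^{-\alpha}\min(1,|x|^{-1})$. Apply Lemma \ref{lem:lln} at each point $x$, both to $eK^r(x-\cdot)$ and to its gradient. Then use the Sobolev inequality $\|g\|_\infty^q\le Cr^{-d}\int(|g|^q+r^q|\nabla g|^q)dx$ with $q$ large. Do the same for $|K^r|^{p_0}$. Since $N^{-1/2}\le r^d$, we get, uniformly in $t$,
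\begin{align}
\sup_x\Big|\frac1N\sum_j\cE_je_jK^r(x-Y_j)-\E\,\bar eK^r(x-\bar X)\Big|&\prec r^{d-\alpha},\label{eq:lln1}\\
\sup_x\Big|\frac1N\sum_j\cE_j|K^r(x-Y_j)|^{p_0}-\E|K^r(x-\bar X)|^{p_0}\Big|&\prec r^{d-\alpha p_0}.\label{eq:lln2}
\end{align}

Let $\mathcal S$ be the set of singletons of $\cP$. For $j\in\mathcal S$ we have $X_j=Y_j$ on $[0,\tau]$. Also $|K_N-K^r|\le\tilde K$ outside $B_R$. Hence, for $t<\tau$,
\begin{equation}\label{eq:split}
|b_i(t)|\le\psi_i(t)+\Theta(t)+\sup_x\frac1N\sum_{j\in\mathcal S}|1-\cE_j(t)|\,|K^r(x-Y_j(t))|,\qquad\Theta(t)\prec r^{d-\alpha}.
\end{equation}
Here $\Theta$ is the sum of four errors:
\begin{itemize}
\item the terms $j\sim_ti$ added to the sum, at most $Cr^{-\alpha}/N$;
\item the terms $j\notin\mathcal S$, at most $Cr^{-\alpha}\omega(1+\max_j\cE_j)$;
\item the left side of \eqref{eq:lln1};
\item $\sup_x\E|K-K^r|(x-\bar X)$, which is $\prec r^{d-\alpha}$ by \eqref{eq:Lp}.
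\end{itemize}

\medskip\noindent\textbf{Step 4: Gr\"onwall's inequality.}
For $j\in\mathcal S$ and $t\le\tau$, we have $\log\cE_j(t)=\Xi_j(t)$, where
\[
\Xi_j(t):=-\frac1{\sqrt2}\int_0^{t\wedge\tau}b_j\cdot dW_j-\frac14h_j(t).
\]
By H\"older's inequality, the last term of \eqref{eq:split} is at most
\begin{equation}\label{eq:holder}
\Big(\frac1N\sum_j\big(|\Xi_j|e^{|\Xi_j|}\big)^{q_0}\Big)^{1/q_0}\ \sup_x\Big(\frac1N\sum_j\cE_j|K^r(x-Y_j)|^{p_0}\Big)^{1/p_0}.
\end{equation}
By \eqref{eq:Lp} and \eqref{eq:lln2}, the second factor has bounded moments. It is bounded by a constant outside an event whose probability is smaller than any power of $N$.

For the first factor, recall that the BDG constant in $L^s$ is $O(\sqrt s)$ \cite{CK}. As $h_j\le1$, we have $\|\Xi_j\|_s\le C\sqrt s\,\|h_j^{1/2}\|_s$ for $s\ge2$. Thus, for $q\ge q_0$,
\[
\E\,|\Xi_j|^qe^{q|\Xi_j|}\le\sum_{n\ge0}\frac{q^n(C\sqrt{q+n})^{q+n}}{n!}\,\E h_j^{q/2}=C_q\,\E h_j^{q/2}.
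\]
So $h(t)=\max_j\|h_j(t)\|_{q/2}$ satisfies, by \eqref{eq:short}, \eqref{eq:split} and \eqref{eq:holder},
\[
h(t)\le C_q\int_0^th(s)\,ds+C_{q,\delta}N^\delta r^{2(d-\alpha)}.
\]
Hence $h_j(T)^{1/2}\prec r^{d-\alpha}$. Markov's inequality with $q$ large, together with \eqref{eq:big}, gives
\begin{equation}\label{eq:tau}
\P(\tau<T)\le CN^{-10}.
\end{equation}

Let $\Omega_0$ be the event that $\tau=T$ and $1,\dots,k\in\mathcal S$. By exchangeability, $\P(\Omega_0^c)\le CN^{-10}+k\,\E\omega$. On $\Omega_0$ the first $k$ trajectories are $Y_1,\dots,Y_k$. Their law under $\prod_{j\le k}\cE_j(T)\,\P$ is $\bar F^{\otimes k}_{[0,T]}$. Therefore
\[
TV\big(F^{N:k}_{[0,T]},\bar F^{\otimes k}_{[0,T]}\big)\le\P(\Omega_0^c)+\E\,\mathbf 1_{\Omega_0}\Big(1-\prod_{j\le k}\cE_j(T)\Big)_+\le\P(\Omega_0^c)+\sum_{j\le k}\E|\Xi_j(T)|,
\]
which is $\prec kr^{d-\alpha}$.
\end{proof}

\begin{corollary}[overdamped limit]\label{cor:over}
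Let Assumption \ref{ass:K} hold, and let Assumption \ref{ass:E} hold for $m=0$.
\begin{itemize}
\item[(i)] If $0<m_N\to0$ and $m_N\ge N^\varepsilon m_*$, then for each $k$ the law of $(e_i,X_i)_{i\le k}$ on path space converges weakly to that of $k$ independent solutions of the first order McKean SDE.
\item[(ii)] If $\alpha<d-1$, then \eqref{eq:main} also holds for the first order system $m=0$.
\end{itemize}
\end{corollary}

\begin{proof}
Part (i) follows from Theorem \ref{thm:main} and Lemma \ref{lem:wp}(ii). For (ii), fix $N$ and let $m\to0$. Since $K_N$ is bounded, $mV_i\to0$ uniformly in probability. Since $K_N$ is Lipschitz, the positions then converge to those of the first order system. Total variation is lower semicontinuous under weak convergence.
\end{proof}

\subsection{Auxiliary lemmas}\label{sec:aux}

The first lemma is the volume estimate, proved in Appendix \ref{app:volume}. It involves no quantitative bound on the forces at distances below $R$.

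\begin{lemma}\label{lem:volume}
Let $n\ge2$, $0<m,R\le1$, $L\ge1$ and $\Lambda\ge3$. Let $n$ particles obey the equations of motion in \eqref{eq:particle}, with arbitrary bounded, progressively measurable forces such that
\[
f_{ij}=-f_{ji},\qquad|f_{ij}|\,|X_i-X_j|\le M\quad\text{whenever }|X_i-X_j|\ge R .
\]
Let $\sigma\le\sigma'\le T$ be stopping times with $|X_i-X_j|+m|V_i|\le\Lambda$ on $[\sigma,\sigma')$ for all $i,j$. Put $\Gamma=\{X_1(t)-X_2(t):\sigma\le t\le\sigma'\}$. Then
\[
\E\big[\operatorname{vol}\big((\Gamma+B_R)\cap B_L\big)\,\big|\,\cF_\sigma\big]\le C(d,n,M,T)\,L^d(\log\Lambda)^n\frac{R^{d-1}}{R+\sqrt m}.
\]
\end{lemma}

It implies that each merger costs a factor $\gamma/N$.

\begin{lemma}\label{lem:cluster}
Assume \eqref{eq:adm} and Assumption \ref{ass:K}(b). Let a set $S$ of $n$ labels be divided into groups $G_0,\dots,G_l$. Fix initial states with $m|V_i(0)|\le N^A$, and translate $G_s$ by $y_s$ for $1\le s\le l$. Run \eqref{eq:cluster} with Brownian driving processes, declaring the members of each group linked from the start. Let $P(y)$ be the probability that $S$ is a single cluster at time $T$. For $1\le L\le N$,
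\[
\int_{\{\operatorname{diam}X(0)\le L\}}P(y)\,dy_1\cdots dy_l\le C_n(L\log N)^{C_n}(\gamma/N)^l .
\]
\end{lemma}

\begin{proof}
We use induction on $l$, the case $l=0$ being trivial. Suppose that $S$ becomes a single cluster at time $t\le T$. The new links connect the clusters present just before $t$. Choose a spanning tree of these clusters and delete one edge $\{i,j\}$. This splits $S$ into unions of groups $S'\ni i$ and $S''\ni j$. By the restriction property, they follow their own dynamics up to time $t$. In those dynamics they become single clusters at times $t',t''\le t$, and the paths $X_i^{S'}$, $X_j^{S''}$ become linked exactly at time $t$.

Fix one of the finitely many choices of $(S',S'',i,j)$. Replace $y$ by the relative translations $y'$ inside $S'$ and $y''$ inside $S''$, and a translation $w$ of $S''$ as a whole. We may normalize $w$ so that $|w|\le L$. Run the two subsystems side by side with $w=0$ and no mutual force. Put $\sigma=\max(t',t'')\wedge T$ and $x(t)=X_i^{S'}(t)-X_j^{S''}(t)$. By translation invariance, the link requires either
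\[
w\in x([\sigma,T])+B_R\qquad\text{or}\qquad\int_0^T(\hat K^2\mathbf 1_{B_R^c})(x(t)-w)\,dt\ge N^2\gamma .
\]
By Markov's inequality and \eqref{eq:adm}, the second condition confines $w\in B_L$ to a set of volume at most $C(R^{d-2\alpha}+L^d)/(N^2\gamma)\le CL^d\gamma/N$.

For the first condition we use Lemma \ref{lem:volume}. Its hypothesis on the forces holds because $R^{1-\alpha}\le N$. Since $|K_N|\le MN^A$, all distances and momenta stay below $\Lambda=CN^{A+1}$ unless a driving Brownian motion exceeds $N$. That event has probability at most $Ce^{-N}$ and can be neglected. Stopping at the level $\Lambda$, the volume of the admissible $w$ has conditional expectation at most $CL^d(\log N)^n\gamma/N$ given $\cF_\sigma$.

The event $\{t',t''\le T\}$ belongs to $\cF_\sigma$. Its probability is the product of the corresponding probabilities for $S'$ and $S''$. Integrating in $y',y''$ and using the induction hypothesis finishes the proof.
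\end{proof}

The last lemma is a law of large numbers for the reweighted particles.

\begin{lemma}\label{lem:lln}
Let $Y_j$ and $\cE_j$ be as in \eqref{eq:weights}. For bounded measurable $g$, put $\zeta_j=\cE_j(t)g(e_j,Y_j(t))$. Then, for $q\ge2$,
\[
\E\Big|\frac1N\sum_j\zeta_j-\E\,g(\bar e,\bar X(t))\Big|^q\le C_qN^{-q/2}\,\E|\zeta_1|^q .
\]
\end{lemma}

\begin{proof}
Let $G_s$ be the expectation of $g(\bar e,\bar X(t))$ for the linear equation with field $E$, as a function of the state at time $s$. By Girsanov's theorem and uniqueness in law,
\[
\zeta_j(s):=\E[\zeta_j|\cF_s]=\cE_j(s)\,G_s(e_j,Y_j(s),\dot Y_j(s)).
\]
The same argument for two labels gives $\E[\zeta_j\zeta_l|\cF_s]=\zeta_j(s)\zeta_l(s)$ for $j\ne l$. So the $\zeta_j(\cdot)$ are continuous martingales with vanishing mutual brackets. Their initial values $G_0(z_j)$ are i.i.d.\ with mean $\E g(\bar e,\bar X(t))$. Apply the Marcinkiewicz--Zygmund inequality to the initial values. For the increments, the BDG inequalities and exchangeability give the bound $C\|\sum_j\langle\zeta_j\rangle_t\|_{q/2}^{1/2}\le C\sqrt N\|\zeta_1\|_q$ on the $L^q$ norm of their sum.
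\end{proof}

\section{Applications to exact Coulomb forces}\label{sec:app}

In this section and the next, $d=3$, $\alpha=2$ and $K(x)=\chi x/|x|^3$ with $\chi\ne0$.

\subsection{Removal of the cutoff}

\begin{theorem}\label{thm:exact}
Consider \eqref{eq:particle} with $K_N=K$, under Assumptions \ref{ass:K}(c) and \ref{ass:E}. Let $\varepsilon>0$ and suppose that either
\begin{itemize}
\item[(a)] $\chi>0$, all $e_i=1$, and $N^{-2+\varepsilon}\le m\le1$; or
\item[(b)] $\chi$ and the charges have arbitrary signs, and $N^{-1+\varepsilon}\le m\le1$.
\end{itemize}
There is $c=c(\varepsilon)>0$ such that, with probability at least $1-CN^{-c}$, the solution exists on $[0,T]$ and all distances stay above $N^{-6}$. Moreover \eqref{eq:main} holds, however the trajectories are defined on the exceptional event.
\end{theorem}

\begin{proof}
Put $a=N^{-6}$ and $K_N(x)=\chi x/\max(|x|,a)^3$. Then $K_N=-\nabla\Phi$, where $\Phi$ is $C^1$, $|\Phi(x)|\le|\chi|/|x|$, and $\Phi(x)=\chi/|x|$ for $|x|\ge a$. Assumption \ref{ass:K} holds with $A=12$, after enlarging $M$. The exact and the regularized systems agree until some distance reaches $a$. By Theorem \ref{thm:main}, it suffices to show that this is unlikely for the regularized system.

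\medskip\noindent\textbf{Case (a).}
Let $H=\frac m2\sum_i|V_i|^2+\frac1N\sum_{i<j}\Phi(X_i-X_j)$. By It\^o's formula, $H+3N(T-t)/m$ is a nonnegative supermartingale. Its initial mean is at most $CN^3$. A distance equal to $a$ forces $H\ge\chi N^5$, so this has probability at most $CN^{-2}$.

\medskip\noindent\textbf{Case (b).}
Keep the notation of the proof of Theorem \ref{thm:main}. Put $\varrho=N^{-3/4}$, $L=\log^2N$, $x_{ij}=x_i-x_j$, and define the pair energies
\[
H_{ij}=\frac m4|v_i-v_j|^2+\frac{e_ie_j}N\Phi(x_{ij}).
\]
Call a state \emph{regular} if $|x_i|<2L$, $H_{ij}>-2$ and $\max(|x_{ij}|,|x_{il}|)>\varrho$ for all distinct $i,j,l$. With probability at least $1-C/N$, the initial state satisfies
\begin{equation}\label{eq:init}
|x_{ij}|>|\chi|/N,\qquad\max(|x_{ij}|,|x_{il}|)>2\varrho\qquad\text{for all distinct }i,j,l.
\end{equation}
In that case all $H_{ij}>-1$ initially. Let $\tau'$ be the minimum of $\tau$ and the first time at which the state is not regular. Set $\tau'=0$ if \eqref{eq:init} fails.

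\medskip\noindent\emph{Comparison with the Gibbs measure.}
Let $S_0\ni1$ have at most three elements. Let $O$ be a set of positions of these particles, let $s\in\{1,2\}$, and put $g=(1+\sum_{i\in S_0}\sqrt m|v_i|)^s\mathbf 1_O$. Write $\langle x\rangle=(1+|x|^2)^{1/2}$. We claim that for $\delta>0$ and $p$ close to $1$,
\begin{equation}\label{eq:gibbs}
\E[g(t)\mathbf 1_{t<\tau'}]\le CN^\delta\Big(\int_Oe^{-\langle x_1\rangle}\Big(1+\sum_{i<j\in S_0}\frac1{N|x_{ij}|}\Big)^{\frac{1+sp}2}dx\Big)^{1/p}+Ce^{-\sqrt N}.
\end{equation}

Decompose according to the union $S$ of the clusters that meet $S_0$ at time $t$, so that $|S|\le3n_0$. By the \emph{isolated system} we mean the particles of $S$ with all their mutual forces and with the confining force $-\nabla\langle x\rangle$. Until $\tau$, or until the first link between $S$ and its complement, the true particles of $S$ form the isolated system with a perturbed driving process. The perturbing force is
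\[
\sum_{j\not\sim i}f_{ij}-\sum_{j\in S,\,j\not\sim i}f_{ij}+\nabla\langle X_i\rangle ,
\]
which is bounded in $L^2(dt)$ up to that time. By Lemma \ref{lem:dp}, the contribution of $S$ is at most $C\mathcal I^{1/p}$. Here $\mathcal I$ is the expectation of $g(t)^p$ in the isolated system on the following event: \eqref{eq:init} holds in $S$, the state at time $t$ is regular, and every particle is connected to $S_0$ by links at time $t$.

Put $\pi_1=\nu(de)e^{-\langle x\rangle}dx\,\mathcal M(dv)$. The measure $\pi^S=\exp(-\frac1N\sum_{i<j}e_ie_j\Phi(x_{ij}))\pi_1^{\otimes S}$ is stationary for the isolated system, and reversible up to a change of sign of the velocities. On \eqref{eq:init} the initial law is at most $C\pi^S$. Condition \eqref{eq:link} is invariant under reversal of $[0,t]$. Hence
\[
\mathcal I\le C\int_{\rm regular}g(z)^p\;\P_z(\text{every particle is connected to $S_0$ at time }t)\,\pi^S(dz).
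\]

In a regular state, the pairs at distance at most $\varrho$ are disjoint. On such states $\pi^S\le C\sum_{\mathfrak m}\pi_{\mathfrak m}$. Here $\mathfrak m$ runs over the partitions of $S$ into singletons and pairs, and $\pi_{\mathfrak m}$ is the corresponding product of copies of $\pi_1$ and of
\[
\pi_2=e^{-e_1e_2\Phi(x_{12})/N}\,\mathbf 1\{|x_{12}|\le\varrho,\ H_{12}>-2\}\,\pi_1\otimes\pi_1 .
\]
Use $H_{12}$ as the radial variable for the relative velocity. For $0\le s'\le3$, the position density of $(1+\sqrt m|v_1|+\sqrt m|v_2|)^{s'}\pi_2$ is then seen to be at most
\begin{equation}\label{eq:pi2}
Ce^{-\langle x_1\rangle-\langle x_2\rangle}\big(1+(N|x_{12}|)^{-1}\big)^{(1+s')/2}\mathbf 1_{|x_{12}|\le\varrho}.
\end{equation}
Its integral in $x_2$ is at most $C\varrho^3e^{-\langle x_1\rangle}$, and $\varrho^3\le1/N$.

Given $\mathfrak m$, let $G_0$ be the union of its parts that meet $S_0$, and let $G_1,\dots,G_l$ be the other parts. States with some $m|v_i|>N^{12}$ contribute $O(e^{-N})$. For the other states, the isolated system is the cluster dynamics with these groups, with a driving drift bounded in $L^2(0,T)$. So the probability $\P_z$ above is at most $CP(y)^{1/p}$, in the notation of Lemma \ref{lem:cluster}. Integrate over $G_1,\dots,G_l$, using that lemma, Jensen's inequality on the region of diameter at most $4L$, and \eqref{eq:pi2}. This gives a factor $C(\log N)^CN^{-|S\setminus G_0|/p}$. By \eqref{eq:pi2}, each particle of $G_0\setminus S_0$ gives a further factor $C/N$. At most one pair of $\mathfrak m$ lies inside $S_0$, and it produces the weight in \eqref{eq:gibbs}. There are at most $N^{|S\setminus S_0|}$ sets $S$ of each size, so \eqref{eq:gibbs} follows.

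\medskip\noindent\emph{Exits through the positions.}
Take $s=1$. If $|x_1|$, $|x_{12}|$ or $\max(|x_{12}|,|x_{13}|)$ changes by $\Delta$ while the positions are in $O$, then $\int g\,dt\ge\sqrt m\,\Delta$. We combine this with \eqref{eq:gibbs}, Markov's inequality and a sum over labels. Up to time $\tau'$ we obtain the following.
\begin{itemize}
\item With $O=\{|x_1|\ge L\}$, the probability that some $|X_i|$ reaches $2L$ is smaller than any power of $N$.
\item With $O=\{|x_{12}|,|x_{13}|\le2\varrho\}$, the left side of \eqref{eq:gibbs} is $\prec\varrho^6$. The condition on triples fails with probability $\prec N^3\varrho^5/\sqrt m\le N^{-1/4}$.
\item With $O=\{|x_{12}|\le2a\}$, the left side of \eqref{eq:gibbs} is $\prec a^2/N$. Some distance decreases to $a$ with probability $\prec Na/\sqrt m\le N^{-4}$.
\end{itemize}

\medskip\noindent\emph{Formation of a bound pair.}
Put $w=V_1-V_2$ and $f=\sum_{j\ge3}(f_{1j}-f_{2j})$. Then
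\[
dH_{12}=\Big(\frac12w\cdot f-\frac12|w|^2+\frac3m\Big)dt+\frac1{\sqrt2}\,w\cdot d(W_1-W_2).
\]
Choose a smooth $\varphi:\R\to[0,1]$ equal to $1$ below $-2$ and to $0$ above $-1$, with $(\varphi')^2\le C\varphi$. If $H_{12}\le-1$, then $|x_{12}|\le|\chi|/N\le\min(R,\varrho)$. Before $\tau'$, particles $1$ and $2$ are then linked, and all the others are farther than $\varrho$ from both. Hence
\[
|f|\le\tilde f+\frac{Cn_0}{N\varrho^2}\le\tilde f+C\sqrt N,\qquad\tilde f:=|b_1|+|b_2|+2M',\qquad\int_0^\tau\tilde f^2dt\le C .
\]
Take $g$ with $s=2$ and $O=\{|x_{12}|\le|\chi|/N\}$. By \eqref{eq:gibbs}, $\E[g(t)\mathbf 1_{t<\tau'}]\prec N^{-3}$. By It\^o's formula and Young's inequality, the drift of $\varphi(H_{12})$ is at most $\tilde f^2\varphi(H_{12})+C\sqrt{N/m}\,g$; here we used $Nm\ge1$. Multiply by $\exp(-\int_0^t\tilde f^2ds)$ and stop at $\tau'$. On \eqref{eq:init}, the probability that $H_{12}$ reaches $-2$ by time $\tau'$ is therefore $\prec N^{-3}\sqrt{N/m}$. The sum over pairs is $\prec(Nm)^{-1/2}$.

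Together with \eqref{eq:tau}, this shows that outside an event of probability $\prec N^{-1/4}+(Nm)^{-1/2}$, we have $\tau'=T$ and no distance reaches $a$.
\end{proof}

\subsection{The Keller--Segel and Poisson--Nernst--Planck equations}

For $m=0$, $\chi<0$ and $\bar e=1$, the time marginals of \eqref{eq:mckean} solve the Keller--Segel equation
\begin{equation}\label{eq:KS}
\partial_t\rho=\Delta\rho-\nabla\cdot(\rho\nabla u),\qquad-\Delta u=4\pi|\chi|\rho .
\end{equation}
For $\chi>0$ and $\bar e=\pm1$, the densities of the two species solve the Poisson--Nernst--Planck system
\begin{equation}\label{eq:PNP}
\partial_t\rho_\pm=\Delta\rho_\pm\pm\nabla\cdot(\rho_\pm\nabla u),\qquad-\Delta u=4\pi\chi(\rho_+-\rho_-).
\end{equation}

\begin{corollary}\label{cor:KS}
Let Assumption \ref{ass:K}(c) hold, and suppose that the first order McKean SDE has a solution with bounded field on $[0,T]$. Let $m_N\to0$ with $m_N\ge N^{-1+\varepsilon}$. Then the system \eqref{eq:particle} with the exact Coulomb force exists on $[0,T]$ with probability tending to one. The empirical measure of the $(e_i,X_i)$ on path space converges weakly, in probability, to the first order McKean law. In the two cases above, the empirical densities at each $t\le T$ converge to the corresponding solution of \eqref{eq:KS} or \eqref{eq:PNP}.
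\end{corollary}

\begin{proof}
Combine Lemma \ref{lem:wp}(ii) with Theorem \ref{thm:exact}(b) for $k=2$. For exchangeable particles, convergence of the two-particle law to a product implies convergence of the empirical measure.
\end{proof}

\section{Further discussion}\label{sec:dis}

\subsection{Sharpness of the critical mass}

A close passage gives a particle a kick that Brownian noise cannot imitate. Counting these kicks gives a lower bound in terms of the same parameter $mN^2$.

\begin{theorem}\label{thm:lower}
Let Assumptions \ref{ass:K} and \ref{ass:E} hold for the Coulomb force in $\R^3$, with $|e_i|=1$ and $K_N=K$ for $|x|\ge1/N$. Let $\varepsilon,\delta>0$. For all large $N$ and $N^{-2+\varepsilon}\le m\le1$,
\[
TV\big(F^{N:1}_{[0,T]},\bar F_{[0,T]}\big)\ge N^{-\delta}(mN^2)^{-1/6}.
\]
The same holds without cutoff in case (a) of Theorem \ref{thm:exact}.
\end{theorem}

\begin{proof}
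The last assertion follows from the first, since the exceptional event in case (a) has probability $O(N^{-2})$. Constants may now depend on the initial law. Fix $0<\eta<1/100$ and put
\[
\ell=\sqrt m,\quad\lambda=N\ell,\quad R=\lambda^{2/5}/N,\quad\gamma=\lambda^{-2/11},\quad\varrho=\lambda^{1/3-\eta}/N,\quad h=R\ell .
\]
Then $N^{\varepsilon/2}\le\lambda\le N$, and \eqref{eq:adm} holds. So the construction in the proof of Theorem \ref{thm:main} is available.

Let $\mathcal D$ be the set of trajectories for which $X+mV$ has an increment of size at least $\lambda^\eta\sqrt{\varrho\ell}$ over some interval of length $\varrho\ell$. Under $\bar F_{[0,T]}$ this process is $\sqrt2W$ plus a bounded drift. So $\bar F_{[0,T]}(\mathcal D)$ is smaller than any power of $N$.

\medskip\noindent\textbf{Step 1: a two-particle event.}
Given the inputs of particles $1$ and $2$, let $x$ be the difference of their free motions, and $w=\dot x$. Let $t_n=6nh\le t_*$, where $t_*\le T/2$ is a small constant. Let $\cA_n$ be the set of inputs with the following properties.
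\begin{itemize}
\item[(i)] $1\le\ell|w(t_n)|\le2$ and $x(t_n)=b-s\hat w$, where $\hat w=w(t_n)/|w(t_n)|$, $3R\le s\le4R$, $b\perp\hat w$ and $\varrho\le|b|\le2\varrho$.
\item[(ii)] The free paths are not linked at time $t_n$.
\item[(iii)] $\theta_1,\theta_2$ oscillate by at most $\lambda^\eta\sqrt h$ on $[t_n,t_n+5h]$, and by at most $\lambda^\eta\sqrt{\varrho\ell}$ on the interval $J$ of length $\varrho\ell$ that starts at $t_n+s/|w(t_n)|$.
\end{itemize}
On $\cA_n$, the two-particle cluster dynamics is free until $t_n$. On $[t_n,t_n+5h]$, compare its relative position with the straight motion $x(t_n)+(t-t_n)w(t_n)$. As long as the deviation is at most $\varrho/10$ and the relative speed is at most $3/\ell$, friction, force and noise change the relative velocity by at most
\[
\frac Cm\Big(\frac h\ell+\frac\ell{N\varrho}+\lambda^\eta\sqrt h\Big)=\frac C{Nh}\big(\lambda^{-1/5}+\lambda^{1/15+\eta}+\lambda^{1/10+\eta}\big)=o(\varrho/h).
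\]
So both conditions persist on the whole interval. On $J$ the particles are linked, their distance is at most $5\varrho$, and the component of their relative position along $b$ is at least $0.9\varrho$. Thus
\[
\Big|\int_Jf_{12}\,dt\Big|\ge\frac{c\,\ell}{N\varrho}=c\lambda^{3\eta/2}\sqrt{\varrho\ell},
\]
and the trajectory of particle $1$ belongs to $\mathcal D$. The first link occurs in $(t_n,t_n+5h]$, so the $\cA_n$ are disjoint.

\medskip\noindent\textbf{Step 2: its probability.}
Under $\Q$, $w$ is a stationary Ornstein--Uhlenbeck process, which we extend to negative times. It is independent of $x(0)$. The density of $x(0)$ is the autocorrelation of a bounded density, so it is at least $c$ on some ball $B_{2c_0}$. Change variables from $x(0)$ to $y=x(t_n)$, and fix $w(t_n)$ and $y$ as in (i). By reversibility,
\[
x(t_n-u)=y-m(1-e^{-u/m})w(t_n)+G(u),
\]
where $G(0)=0$ and $\dot G$ is an independent Ornstein--Uhlenbeck process started at zero. For $t_*$ small, $x(0)\in B_{2c_0}$ with probability at least $0.9$.

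For $c_1$ small, $|\dot G|\le1/(4\ell)$ on $[0,c_1m]$ with probability at least $0.9$. In that case $|x(t_n-u)|\ge3R+u/(2\ell)$ for $u\le c_1m$. These times contribute at most $C\lambda^{-1/5}=o(\gamma)$ to the second expression in \eqref{eq:link}.

For $u\ge c_1m$, the density of $x(t_n-u)$ is at most $Cu^{-3/2}$, which has integral at most $C/\ell$. The expected contribution to \eqref{eq:link} from outside $B_R$ is thus at most $C/(N^2R\ell)=o(\gamma)$. The expected time spent in $B_{2R}$ is at most $CR^3/\ell$. With probability $1-o(1)$ the speed stays below $\lambda^\eta/\ell$ for $u\le T+1$, and then a visit to $B_R$ entails a time $R\ell\lambda^{-\eta}$ in $B_{2R}$. So a visit has probability at most $C\lambda^\eta R^2/\ell^2+o(1)=o(1)$.

Condition (iii) has conditional probability $1-o(1)$. Integrating in $y$ and $w(t_n)$ gives $\Q(\cA_n)\ge c\varrho^2R$. Hence $\cA=\bigcup_n\cA_n$ satisfies
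\[
\Q(\cA)\ge c\,\mathsf a,\qquad\mathsf a:=\varrho^2/\ell=\lambda^{-1/3-2\eta}/N .
\]
On the other hand, by (i), the conditional probability of $\cA$ given everything except one of the two initial positions is at most $C\mathsf a$.

\medskip\noindent\textbf{Step 3: return to $N$ particles.}
Let $\cA^j$ be the event that the input of the pair $(1,j)$ lies in $\cA$. By the second inequality of Lemma \ref{lem:dp}, $\P(\cA^j)\ge c_p\mathsf a^p$ for every $p>1$.

Suppose that $\cA^j$ holds, $\tau=T$, and $\{1,j\}\notin\cP$. By the restriction property, $1$ and $j$ are not both singletons of $\cP$. So either a cluster of size at least three contains both, or a cluster of size at least two contains exactly one of them. By Lemma \ref{lem:dp}, \eqref{eq:Z} and the last sentence of Step 2, this has probability at most
\[
C\sum_{n=3}^{n_0}N^{n-2}Z_n^{1/p}+C\sum_{n=2}^{n_0}N^{n-1}(\mathsf aZ_n)^{1/p}
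\]
for every $p>1$. The probability is therefore $\prec\gamma^2/N+\gamma\mathsf a$. This is smaller than $\mathsf a$ by a power of $N$, because $4/11>1/3+2\eta$.

The events $\cA^j\cap\{\tau=T\}\cap\{\{1,j\}\in\cP\}$ are disjoint for $2\le j\le N$. On each of them the trajectory of particle $1$ lies in $\mathcal D$. Using \eqref{eq:tau}, we get $F^{N:1}_{[0,T]}(\mathcal D)\ge cN\mathsf a^p$ for $p$ close to $1$. Taking $\eta$ and $p-1$ small finishes the proof.
\end{proof}

\subsection{What remains open}

Taking $m=N^{-2+\varepsilon}$ with $\varepsilon$ small in Theorem \ref{thm:lower} shows that, for the Coulomb force, no bound $CN^{-c}$ on path space holds for all masses. This is the sense in which $N^{-2}$ is sharp. At this mass, the mean free path $\sqrt m$ equals the distance $1/N$ at which the pair potential is comparable to the temperature. We do not prove that chaos fails for $m\le N^{-2}$.

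The exponent $1/30$ has not been optimized. At $m=1$, Theorem \ref{thm:lower} shows that the path space error is at least $N^{-1/3-\delta}$. So the rate $N^{-1+\varepsilon}$ known for repulsive time marginals \cite{JW} does not extend to trajectories.

For attractive Coulomb forces with $N^{-2}\ll m\le N^{-1}$, our result needs a polynomial cutoff. The flux computation in Section \ref{sec:app} suggests, without proving it, that about $(Nm)^{-1}$ bound pairs form in this range. Theorem \ref{thm:main} allows for such pairs and for larger bound clusters. Removing the cutoff there would require control of the singularities of their internal dynamics.

\appendix
\section{Proof of Lemma \ref{lem:volume}}\label{app:volume}

Expectations are conditional on $\cF_\sigma$, and constants depend only on $d,n,M,T$. We may assume that $R$ is smaller than such a constant, since otherwise the claim is trivial.

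\medskip\noindent\textbf{Step 1: a virial identity without short-range forces.}
Let $G$ be a set of at least two labels. Let $x=(x_i)_{i\in G}$ be their positions relative to their center of mass. Thus $x$ lies in the space $\mathcal H=\{\sum_ix_i=0\}$. Let $\Pi$ be the metric projection of $\mathcal H$ onto the compact convex set
\[
\Big\{\Big(R\sum_{j\ne i}h_{ij}\Big)_{i\in G}:\ h_{ij}=-h_{ji},\ |h_{ij}|\le1\Big\}.
\]
Put $\xi=x-\Pi x$ and $U=\frac12|\xi|^2$. The map $\xi$ is the proximal map of sum-of-norms clustering \cite{HJBV}, and it plays the role of Graf's vector field. By the standard properties of projections, $|\xi-x|\le CR$, $\nabla U=\xi$, and $\xi$ is firmly nonexpansive. Along the motion, $\xi$ is therefore absolutely continuous, and
\[
Q:=\dot\xi\cdot\dot x\ge|\dot\xi|^2\quad\text{a.e.}
\]

The point $\Pi x$ maximizes $y\mapsto\xi\cdot y$ on the convex set. So its coefficients $h_{ij}$ are subgradients of the Euclidean norm at $\xi_i-\xi_j$. By monotonicity of subgradients, $(h_{il}-h_{jl})\cdot(\xi_i-\xi_j)\ge0$ for $l\ne i,j$. Hence $(x_i-x_j)\cdot(\xi_i-\xi_j)\ge|\xi_i-\xi_j|^2+2R|\xi_i-\xi_j|$, which gives
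\begin{equation}\label{eq:fuse}
|\xi_i-\xi_j|\le(|x_i-x_j|-2R)_+ .
\end{equation}

For $y\in\mathcal H$, put $U_y(x)=U(x)-U(y)-y\cdot(x-y)$. Then $U_0=U$, $\nabla U_y=\xi-y$, and $U_y=\frac12|x-y|^2+O(R|x-y|)$. Write $f_i=\sum_jf_{ij}$, where the sum runs over all $n$ particles. Since $\xi-y\in\mathcal H$, the center of mass drops out and
\begin{equation}\label{eq:virial}
d(U_y+m\dot U_y)=\big(mQ+(\xi-y)\cdot f\big)dt+\sqrt2\,(\xi-y)\cdot dW .
\end{equation}

Let $D_G$ be one plus the diameter of $G$. Let $\Delta_G$ be the distance from $G$ to the other particles, infinite if there are none. We define the \emph{active intervals} of $G$ successively in $[\sigma,\sigma']$. Each begins at the first available time with $\Delta_G\ge2D_G$, and ends when $\Delta_G\le D_G$ or at $\sigma'$. Let $\nu_G$ be their number.

On an active interval, $|\xi\cdot f|\le C$. Indeed, the internal forces contribute $\sum_{i<j}(\xi_i-\xi_j)\cdot f_{ij}$, which is bounded by \eqref{eq:fuse}. For the external forces, $|\xi_i|\le CD_G$ and $|f_{ij}|\le M/D_G$.

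\medskip\noindent\textbf{Step 2: an integral estimate on active intervals.}
Put
\[
I=1+U,\qquad J=I+m\dot I,\qquad q=\frac{mQ}{I+|J|}.
\]
Then $I$ is comparable to $D_G^2$, and $I+|J|\le C\Lambda^2$. Let $\psi$ be smooth and nondecreasing, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$, with $\psi'\ge1$ on $[\frac14,\frac34]$. For $u\ge1$, apply It\^o's formula to
\[
\Psi=\psi\Big(\frac{J+2u}{\max(4u,I)}\Big).
\]
The denominator contributes only where $I>4u$ and $0<J+2u<I$. There $\dot I=(J-I)/m<0$, so this contribution is nonnegative. The force term and the It\^o correction are bounded, since $|\xi|^2\le2I$. By \eqref{eq:virial}, the drift of $\Psi$ on an active interval is at least
\[
\mathbf 1\{\max(I,|J|)\le u\}\frac{mQ}{4u}-C .
\]
Since $0\le\Psi\le1$, the first term has a bounded expected integral over each active interval, conditionally on its beginning. Sum over the dyadic $u$ between $1$ and $C\Lambda^2$, and over the intervals. We obtain
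\begin{equation}\label{eq:budget}
\E\int_{\rm active}(1+q)\,dt\le C\log\Lambda\;\E\nu_G .
\end{equation}

Since $\dot I=\xi\cdot\dot\xi$, we have $I+|J|\le CD_G(D_G+m|\dot\xi|)$. Distinguishing whether or not $m|\dot\xi|\le\eta D_G$, we get
\begin{equation}\label{eq:speed}
|\dot\xi|\le D_G\Big(\frac\eta m+\frac{Cq}\eta\Big),\qquad0<\eta\le1 .
\end{equation}

\medskip\noindent\textbf{Step 3: counting displacements.}
Let $\epsilon>0$ be a small constant chosen below, and let $R/\epsilon\le\kappa\le\frac14$. Cut each active interval into \emph{$\kappa$-steps}. A step beginning at time $s$ has $D=D_G(s)$ and size $\varrho=\kappa D$. It ends at the first time $t$ with $|x(t)-x(s)|=\varrho$, in which case it is \emph{complete}, or else at the end of the active interval. During a step $D/2\le D_G\le2D$. We claim that
\begin{equation}\label{eq:steps}
\E\,\#\{\kappa\text{-steps of }G\}\le\frac{C\log\Lambda}{\kappa(\kappa+\sqrt m)}\,\E\nu_G .
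\end{equation}
At most $\nu_G$ steps are incomplete. A complete step has $\int_s^t|\dot\xi|\ge\varrho/2$. By \eqref{eq:speed} with $\eta=\sqrt m$, it has $\int_s^t(1+q)\ge c\kappa\sqrt m$. In view of \eqref{eq:budget}, it remains to show that
\begin{equation}\label{eq:diffusive}
\P(\text{the step is complete}\,|\,\cF_s)\le C\kappa^{-2}\,\E\Big[\int_s^t(1+q)\,\Big|\,\cF_s\Big].
\end{equation}

We first choose the point $y$. Put $\varrho_l=\varrho(8\sqrt n)^{-l}$. For some $0\le l\le n^2$, no mutual distance in $G$ at time $s$ lies in $[\varrho_{l+1},\varrho_l)$. Then $|x_i(s)-x_j(s)|<\varrho_{l+1}$ is an equivalence relation. Let $y_i$ be the mean position of the class of $i$, and put $\varrho'=\varrho_l/4$. Thus $c\varrho\le\varrho'\le\varrho/4$ and $|x(s)-y|\le\varrho'/2$.

While $|x-y|\le\varrho'$, particles in different classes are at distance at least $\varrho'\ge R$. Their mutual forces are at most $M/\varrho'$, whereas $|\xi-y|\le C\varrho'$. Within a class, $y_i=y_j$ and \eqref{eq:fuse} applies. The external forces are handled as before. Hence
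\begin{equation}\label{eq:forcey}
|(\xi-y)\cdot f|\le C\qquad\text{during the step, while }|x-y|\le\varrho' .
\end{equation}

By the inequalities of Markov and Doob, outside an event whose probability is bounded as in \eqref{eq:diffusive}, we have
\[
\int_s^t(1+q)\le\epsilon\kappa^2,\qquad\sup_{[s,t]}\Big|\int_s^\cdot\xi\cdot dW\Big|\le\epsilon D^2,\qquad\sup_{[s,t]}\Big|\int_s^\cdot(\xi-y)\cdot dW\Big|\le\epsilon\varrho^2 .
\]
We show that the step is then incomplete. The constants in the rest of this argument do not depend on $\epsilon$.

By \eqref{eq:speed} with $\eta=\sqrt\epsilon\,\kappa$, and since $R\le\epsilon\varrho$, the point $x$ moves by at most $C\sqrt\epsilon\,\varrho$ on $[s,(s+2m)\wedge t]$. So we may assume $t>s+2m$.

The mean value theorem gives $s_1\in[s,s+m]$ with $|J(s_1)|\le C_1D^2$. As long as $|J|\le(C_1+1)D^2$, we have $mQ\le CD^2q$. By \eqref{eq:virial} with $y=0$, $J$ then changes by at most $C\epsilon D^2$. For small $\epsilon$ the bound on $J$ thus persists up to $t$, and
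\[
\int_{s_1}^tmQ\le C\epsilon\varrho^2 .
\]

The mean value theorem also gives $s_2\in[s+m,s+2m]$ with $m|\dot U_y(s_2)|\le C\sqrt\epsilon\varrho^2$. At that time $U_y\le\frac18\varrho'^2+C\sqrt\epsilon\varrho^2$. By \eqref{eq:virial} and \eqref{eq:forcey},
\[
U_y+m\dot U_y\le\tfrac18\varrho'^2+C\sqrt\epsilon\,\varrho^2
\]
from $s_2$ on, as long as $|x-y|\le\varrho'$. Integrating this differential inequality gives the same bound for $U_y$, and hence for $\frac12|x-y|^2$. For small $\epsilon$, $|x-y|$ cannot reach $\varrho'$. So $|x-x(s)|\le\frac32\varrho'<\varrho$ throughout the step. This proves \eqref{eq:diffusive} and \eqref{eq:steps}.

\medskip\noindent\textbf{Step 4: counting active intervals.}
If $\Delta_G\le2D_G$, adding the nearest particle to $G$ at most triples $D_G$. Repeating this, at any given time we can enlarge $G$ to a set $G'$ with
\begin{equation}\label{eq:enlarge}
\Delta_{G'}\ge2D_{G'},\qquad D_{G'}\le3^nD_G .
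\end{equation}
The set $G'$ is active at that time, and we may take $G'\ne G$ if $\Delta_G\le2D_G$.

Put $\kappa_0=3^{-n}/24$. Let $[a,b]$ be an active interval of $G$ with $\sigma<a$ and $b<\sigma'$. Then $\Delta_G(a)=2D_G(a)$ and $\Delta_G(b)=D_G(b)$. Choose $G'\supsetneq G$ as in \eqref{eq:enlarge} at time $a$. We claim that some $\kappa_0$-step of $G'$ ends in $[a,b]$.

Otherwise $[a,b]$ lies inside one step, and the mutual distances in $G'$ change by at most $D_G(a)/4$. At time $b$, we then have $D_G(b)\le\frac54D_G(a)$. The distance from $G$ to $G'\setminus G$ is at least $\frac74D_G(a)$. The distance from $G$ to the remaining particles is at least $\Delta_{G'}(b)>D_{G'}(b)\ge D_G(b)$. This contradicts $\Delta_G(b)=D_G(b)$.

The active intervals of $G$ are disjoint, so \eqref{eq:steps} gives
\[
\E\nu_G\le2+C\log\Lambda\sum_{G'\supsetneq G}\E\nu_{G'} .
\]
The full set of labels has one active interval. By downward induction, $\E\nu_G\le C(\log\Lambda)^{n-|G|}$.

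\medskip\noindent\textbf{Step 5: the covering.}
Take $\kappa=R/\epsilon$. Suppose that $|X_1(t)-X_2(t)|\le2L$. By \eqref{eq:enlarge}, $t$ lies in a $\kappa$-step of a set $G\supset\{1,2\}$ with $D_G\le CL$. So $X_1(t)-X_2(t)$ is within $CLR$ of its value at the beginning of that step. Hence $(\Gamma+B_R)\cap B_L$ is covered by balls of radius $CLR$, one for each $\kappa$-step of each $G$. By \eqref{eq:steps} and Step 4, their expected number is at most $C(\log\Lambda)^n/(R(R+\sqrt m))$. This proves the lemma.\qed

\end{document}
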